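# A short proof for *p*-medians in interval graphs, with extensions to circular-arc graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bespamyatnikh, Bhattacharya, Keil, Kirkpatrick and Segal showed that a $p$-median of an $n$-vertex interval graph can be found in $O(pn\log n)$ time. We give a simpler proof. It counts, radius by radius, the intervals left unreached between consecutive facilities, and it needs one recurrence and no parity cases. The same viewpoint recovers their $O(n)$ bound for the 1-median of an interval graph and their $O(pn)$ bound for the $p$-center of a circular-arc graph. It also lowers their bound for the $p$-median of a circular-arc graph from $O(pn^2\log n)$ to $O(n^2+pn\log n)$. As in their work, edges and demands have unit weight, facilities are vertices, and the model is given with sorted endpoints.

## 1 Introduction

Let $G=(V,E)$ have $n$ vertices and edges of unit length, and let $1\le p\le n$. A *$p$-median* is a set $X$ of $p$ vertices, called facilities, that minimizes $\mathrm{cost}(X)=\sum_v d(v,X)$. A *$p$-center* minimizes $\max_v d(v,X)$ instead. We study these problems when $G$ is the intersection graph of a given family of intervals on a line or arcs on a circle.

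Finding a $p$-median is NP-hard in general [12]. Tamir [13] solved the problem on trees in $O(pn^2)$ time. Hassin and Tamir [11] solved it on a line in $O(pn)$ time, by dynamic programming with the quadrangle (Monge) inequality.

Bespamyatnikh et al. [3] carried this method over to interval graphs, obtaining $O(pn\log n)$ time. Theirs is the only proof of this bound that we know. It first locates the boundary between the clients of two consecutive facilities, treating even and odd distances separately. It then derives formulas for the costs on each side of the boundary, and evaluates them with the distance and successor structures of Chen et al. [7] and with range counting. Finally, it runs two coupled recurrences, each with its own quadrangle inequality.

Our proof never assigns clients to facilities. For each radius, the vertices that no facility reaches are the intervals lying in the gaps between consecutive balls. Summing over the radii gives one weight for each pair of consecutive facilities. Its Monge inequality is a one-line count, and it can be evaluated by repeated doubling. The only results we import for the main theorem are matrix searching and planar range counting, both of which have counterparts in [3].

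Several ingredients are borrowed. The successor maps come from [7]. The restriction to maximal intervals, the use of range counting and the plan of a Monge dynamic program come from [3, 11]. Writing a distance as a sum over radii is the idea behind the formulations of location problems in [9, 10]. For a single radius, our count is essentially the objective of stabbing many intervals with few points; see [5].

Section 2 sets up the count, and Section 3 applies it to one facility. Section 4 proves the main theorem using only Section 2. Sections 5 and 6 treat medians and centers in circular-arc graphs.

## 2 Preliminaries

Vertex $v$ is represented by $I_v=[a_v,b_v]$. As in [3], the endpoints are distinct and sorted, so we take them to be $1,\dots,2n$. Operations on $O(\log n)$-bit integers take constant time. For integers $s,t\in[0,2n+1]$ put

$$r(s)=\max\bigl(\{s\}\cup\{b_v: a_v\le s\}\bigr),\qquad \ell(t)=\min\bigl(\{t\}\cup\{a_v: b_v\ge t\}\bigr),$$

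$$A(s)=\#\{v:a_v\le s\},\qquad B(t)=\#\{v:b_v<t\},\qquad C(s,t)=\#\{v: s<a_v,\ b_v<t\}.$$

Linear scans tabulate $r,\ell,A,B$ in $O(n)$ time. The maps $r$ and $\ell$ are nondecreasing, and $\ell(s)\le s\le r(s)$. We write $r^k,\ell^k$ for their iterates.

**Lemma 1.** *For $k\ge0$, we have $d(v,x)\le k+1$ if and only if $I_v$ meets $J_k(x)=[\ell^k(a_x),\,r^k(b_x)]$.*

*Proof.* We show by induction that $J_k(x)$ is the union of the intervals at distance at most $k$ from $x$. This is clear for $k=0$. If it holds for $k$, then the intervals at distance at most $k+1$ are exactly those that meet $J_k(x)$. By the definitions of $\ell$ and $r$, their union is $J_{k+1}(x)$. ∎

Let $N=2^h$ be the least power of two with $N\ge n^2$. A *pair* is a pair $(v,k)$ with $v\in V$ and $0\le k<N$. Define the *excess* of a nonempty set $X$ by

$$e(X)=\#\{\text{pairs }(v,k):\ d(v,X)>k+1\}.$$

A vertex at finite distance $d$ from $X$ contributes $\max(d-1,0)$, and an unreachable vertex contributes $N$. So if $\mathrm{cost}(X)$ is finite, then

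$$\mathrm{cost}(X)=n-|X|+e(X)$$

and $e(X)<N$. Otherwise $e(X)\ge N$. Hence a $p$-element set of least excess is a $p$-median, whether or not $G$ is connected.

Call an interval *maximal* if no other interval contains it, that is, if $r(a_v)=b_v$. Adding a facility cannot increase the excess. By Lemma 1, neither can replacing a facility by an interval that contains it. It therefore suffices to minimize $e$ over nonempty sets of *at most $p$ maximal intervals*, and then to pad the result arbitrarily to size $p$.

We use two standard results.

**Matrix searching [1].** *Let $M$ be an $m\times m'$ matrix that is Monge, meaning that $M(x,y)+M(x',y')\le M(x,y')+M(x',y)$ whenever $x\le x'$ and $y\le y'$. A smallest entry of every column can be located with $O(m+m')$ evaluations of entries and $O(m+m')$ further time.*

**Range counting [6].** *After $O(n\log n)$ preprocessing of $n$ points in the plane, the number of them in any axis-parallel rectangle can be found in $O(\log n)$ time.*

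Applied to the points $(a_v,b_v)$, the second result evaluates $C(s,t)$ in $O(\log n)$ time.

## 3 1-Median

If $G$ is disconnected, every vertex has infinite cost. Otherwise $r(s)>s$ for $1\le s<2n$, and $\ell(t)<t$ for $1<t\le 2n$. By Lemma 1, $e(\{x\})=L(a_x)+R(b_x)$, where

$$L(t)=\sum_{k\ge0}B(\ell^k(t)),\qquad R(s)=\sum_{k\ge0}\bigl(n-A(r^k(s))\bigr).$$

We have $L(1)=R(2n)=0$, and

$$L(t)=B(t)+L(\ell(t)),\qquad R(s)=n-A(s)+R(r(s)).$$

One scan in each direction computes all these values, which gives the following.

**Theorem 1.** *Given an interval model with sorted endpoints, a 1-median can be found in $O(n)$ time.*

## 4 *p*-median in interval graphs

Name the maximal intervals $1,\dots,m$ from left to right. Their left and right endpoints both increase in this order. Add two dummy facilities $0$ and $m+1$, with $b_0=0$ and $a_{m+1}=2n+1$.

Say that a pair $(v,k)$ is *right of* $x$ if $r^k(b_x)<a_v$, and *left of* $x$ if $b_v<\ell^k(a_x)$. Then:

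- every pair is right of $0$ and left of $m+1$;
- as $x$ increases, the set of pairs right of $x$ shrinks and the set of pairs left of $x$ grows;
- for $1\le x\le m$, no pair is on both sides of $x$, and by Lemma 1 it is on one of the two sides exactly when $d(v,x)>k+1$.

For $0\le x\le m$ and $1\le y\le m+1$, let $w(x,y)$ be the number of pairs that are right of $x$ and left of $y$. Thus

$$w(x,y)=W(b_x,a_y),\qquad\text{where}\quad W(s,t)=\sum_{k=0}^{N-1}C\bigl(r^k(s),\ell^k(t)\bigr).\tag{1}$$

**Lemma 2.** *Let $x_1,\dots,x_p\in\{1,\dots,m\}$, with repetitions allowed. Put $X=\{x_1,\dots,x_p\}$, $x_0=0$ and $x_{p+1}=m+1$. Then*

$$e(X)\le\sum_{j=0}^{p}w(x_j,x_{j+1}),$$

*with equality if $x_1\le\dots\le x_p$.*

*Proof.* A pair counted by $e(X)$ is right of $x_0$, left of $x_{p+1}$, and on one side of every other $x_j$. So for some $j$ it is right of $x_j$ and left of $x_{j+1}$. This proves the inequality.

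If the sequence is sorted, a pair counted by $w(x_j,x_{j+1})$ is right of $x_0,\dots,x_j$ and left of $x_{j+1},\dots,x_{p+1}$. It is therefore counted by $e(X)$, and by no other term of the sum. ∎

**Lemma 3.** *The matrix $w$ is Monge.*

*Proof.* Let $x\le x'$ and $y\le y'$. Let $P\supseteq P'$ be the sets of pairs right of $x$ and $x'$, and let $Q\subseteq Q'$ be the sets of pairs left of $y$ and $y'$. Then

$$w(x,y')+w(x',y)-w(x,y)-w(x',y')=\bigl|(P\setminus P')\cap(Q'\setminus Q)\bigr|\ge0.\qquad∎$$

**Lemma 4.** *After $O(n\log n)$ preprocessing, any value $W(s,t)$ can be computed in $O(\log n)$ time.*

*Proof.* Write $s_k=r^k(s)$ and $t_k=\ell^k(t)$. The inequality $s_k<t_k$ holds for an initial segment of the values of $k$. Let $K$ be the largest $k<N$ for which it holds, or $0$ if there is none.

The terms of (1) with $k>K$ vanish. For $k<K$ we have $r(s_k)\le s_K<t_K\le t_k$. So every interval counted by $A(s_k)$ is also counted by $B(t_k)$, and $C(s_k,t_k)=B(t_k)-A(s_k)$. Hence

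$$W(s,t)=\sum_{k<K}\bigl(B(t_k)-A(s_k)\bigr)+C(s_K,t_K).\tag{2}$$

For each $0\le i<h$, tabulate the maps $r^{2^i}$ and $\ell^{2^i}$, together with

$$A_i(s)=\sum_{k<2^i}A(r^k(s)),\qquad B_i(t)=\sum_{k<2^i}B(\ell^k(t)).$$

Each level follows from the previous one in $O(n)$ time; for instance, $A_{i+1}(s)=A_i(s)+A_i(r^{2^i}(s))$. There are $h=O(\log n)$ levels.

To answer a query, start with a total of zero and perform the following step for $i=h-1,\dots,0$:

> If $r^{2^i}(s)<\ell^{2^i}(t)$, add $B_i(t)-A_i(s)$ to the total and replace $(s,t)$ by $\bigl(r^{2^i}(s),\ell^{2^i}(t)\bigr)$.

This is a binary search for $K$. It accumulates the sum in (2) and ends at $(s_K,t_K)$. One range count supplies the last term. ∎

We can now prove the main theorem of [3].

**Theorem 2.** *Given an interval model with $n$ intervals and any $1\le p\le n$, a $p$-median can be found in $O(pn\log n)$ time.*

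*Proof.* By Section 2 and Lemma 2, it suffices to minimize $\sum_{j=0}^p w(x_j,x_{j+1})$ over all sequences $x_1,\dots,x_p$ in $\{1,\dots,m\}$, sorted or not. The minimum is $f_{p+1}(m+1)$, where for $1\le y\le m+1$

$$f_1(y)=w(0,y),\qquad f_{j+1}(y)=\min_{1\le x\le m}\bigl(f_j(x)+w(x,y)\bigr).\tag{3}$$

The matrix $f_j(x)+w(x,y)$ is Monge by Lemma 3, because the terms $f_j$ cancel in the inequality. Matrix searching therefore computes $f_{j+1}$ from $f_j$ with $O(n)$ evaluations of $w$. By Lemma 4 these take $O(n\log n)$ time in all. There are $p$ rounds, and tracing back the minimizers gives an optimal sequence. ∎

## 5 *p*-median in circular-arc graphs

Number the endpoints $1,\dots,2n$ around the circle, and unroll the circle onto the line with period $2n$. Each arc gives infinitely many *copies*, which are intervals of length less than $2n$. Two arcs meet exactly when any fixed copy of the first meets some copy of the second. Hence $d(v,X)$ is the distance, in the unrolled interval graph, from any copy of $v$ to the set of all copies of members of $X$. We define $r,\ell,C$ on all integers using the copies, and Lemma 1 holds with the same proof.

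If some point of the circle is uncovered, cutting there gives an interval model. The following theorem handles the other case.

**Theorem 3.** *If the $n$ arcs cover the circle, then for any $1\le p\le n$ a $p$-median can be found in $O(n^2)$ time and space.*

*Proof.* Now $G$ is connected, and $\ell(s)<s<r(s)$ for all $s$. We drop the restriction $k<N$ from the definitions of $e$, $w$ and $W$, which remain finite. Name the maximal copies by the integers from left to right, so that $x+m$ is the translate of $x$ by $2n$. There are no dummies. Lemma 3 holds as before.

*Cycles.* A *cycle* is an integer sequence $x=(x_j)_{j\in\mathbb Z}$ with $x_{j+p}=x_j+m$. It represents a set $X$ of at most $p$ arcs. Its weight is $c(x)=\sum_{j=0}^{p-1}w(x_j,x_{j+1})$, which is unchanged by shifting the indices.

Each pair $(v,k)$, where $v$ is now a copy, is right of $x_j$ for all sufficiently small $j$ and left of $x_j$ for all sufficiently large $j$. Translation by $2n$ shifts $j$ by $p$. So the proof of Lemma 2, with pairs counted up to translation, gives $e(X)\le c(x)$, with equality if $x$ is nondecreasing. It therefore suffices to find a lightest nondecreasing cycle.

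*One prescribed facility.* We have $W(s,t)=0$ for $t\le s$, and

$$W(s,t)=C(s,t)+W(r(s),\ell(t)).$$

Also $C(s,t+1)-C(s,t)$ is $1$ if $t$ is the right endpoint of a copy that starts after $s$, and is $0$ otherwise. Using periodicity and working in increasing order of $t-s$, we tabulate $C$ and $W$ for $0<t-s<2n$ in $O(n^2)$ time.

Given $i$, run recurrence (3) with $x_0=i$, $x_p=i+m$ and $x_1,\dots,x_{p-1}\in\{i,\dots,i+m\}$. Each evaluation of $w$ now takes constant time. Sorting the resulting sequence does not increase its weight. So in $O(pn)$ time we obtain a lightest nondecreasing cycle with $x_0=i$.

*Few choices suffice.* This step adapts the interleaving argument of Boyce et al. [4] for extremal polygons. Compute a lightest nondecreasing cycle $y$ subject to $y_0=0$. We claim that some unconstrained optimum $x$ satisfies $y_j\le x_j\le y_{j+1}$ for all $j$.

The termwise minimum $u\wedge u'$ and maximum $u\vee u'$ of nondecreasing cycles are nondecreasing cycles. Applying Lemma 3 term by term gives

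$$c(u\wedge u')+c(u\vee u')\le c(u)+c(u').\tag{4}$$

Take an optimum $u$, indexed so that $u_{-1}\le0\le u_0$. Since $(u\wedge y)_0=0$, we have $c(u\wedge y)\ge c(y)$. By (4), $u'=u\vee y$ is optimal.

Put $z_j=y_{j+1}$. Then $z$ is lightest subject to $z_{-1}=0$. Since $u'_{-1}\le 0$, we have $(u'\vee z)_{-1}=0$, and so $c(u'\vee z)\ge c(z)$. By (4), $x=u'\wedge z$ is optimal. It satisfies $y\le x\le z$, as claimed.

Some $j$ has $y_{j+1}-y_j\le m/p$. Try each integer $i\in[y_j,y_{j+1}]$ as the prescribed facility. This takes $O\bigl((m/p+1)\,pn\bigr)=O(n^2)$ time. ∎

**Corollary 1.** *If a $p$-median of an interval model can be found in time $T(n)$, then a $p$-median of a circular-arc model can be found in time $O(n^2+T(n))$. In particular, $O(n^2+pn\log n)$ time suffices.*

Since $T(n)=\Omega(n)$, this implies both the $O(nT(n))$ bound and the $O(pn^2\log n)$ bound of [3].

## 6 *p*-center in circular-arc graphs

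We keep the unrolled model, but the arcs need not cover the circle. The case $p=n$ is trivial. Otherwise we seek the least $k\ge0$ such that some set of at most $p$ arcs is within distance $k+1$ of every arc. We use the familiar greedy rule for covering a line. For interval graphs, an $O(n)$ algorithm is given in [8].

### 6.1 The greedy step

Put $\mu(s)=\min\{b_v:a_v>s\}$ and $g_k(s)=r^{2k+1}(\mu(s))$. The value $g_k(s)$ is nondecreasing in both $s$ and $k$.

**Lemma 5.** *Some set of at most $p$ arcs is within distance $k+1$ of every arc if and only if $g_k^p(s)\ge s+2n$ for some integer $s\in[0,2n)$.*

*Proof.* Given $s$, let $u$ be the copy with right endpoint $\mu(s)$. By Lemma 1, among the copies $y$ with $d(u,y)\le k+1$, the largest right endpoint is $r^{k+1}(\mu(s))$. Call the copy attaining it $y(s)$.

The interval $J_k(y(s))$ starts at or before $\mu(s)$ and ends at $g_k(s)$. So it meets every copy $v$ with $s<a_v\le g_k(s)$. If $g_k^p(s)\ge s+2n$, the facilities $y(g_k^j(s))$ for $0\le j<p$ therefore reach a copy of every arc.

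Conversely, let $X$ be such a set. List the distinct values $r^k(b_y)$, over all copies $y$ of its members, in increasing order as $(\sigma_j)_{j\in\mathbb Z}$. Then $\sigma_p\ge\sigma_0+2n$.

For $s=\sigma_j$, one of these copies $y$ is within distance $k+1$ of $u$. It satisfies $\sigma_j<a_u\le r^k(b_y)\le g_k(\sigma_j)$, so $\sigma_{j+1}\le g_k(\sigma_j)$. By monotonicity, $g_k^p(\sigma_0)\ge\sigma_p\ge\sigma_0+2n$. Finally, translate $\sigma_0$ into $[0,2n)$. ∎

### 6.2 Implementation

Tabulate $r$ and $\mu$ on $[0,4n]$, capping their values at $4n$. This does not affect the test in Lemma 5. The capped $r$ is the parent map of a forest whose roots are its fixed points. After linear preprocessing of a forest, the ancestor of any node at any given depth can be found in constant time [2]. So we can test a given $s$ and $k$ in $O(p)$ time.

Start with $k=n$. For $s=0,\dots,2n-1$ in turn, decrease $k$ as long as $k>0$ and the test succeeds for $s$ and $k-1$. This takes at most $3n$ tests.

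If $k$ remains $n$, every set of $p$ arcs leaves some arc unreachable, and any such set is optimal. Otherwise $k$ is the least feasible value, by monotonicity. Starting from the last successful $s$, direct iteration finds the facilities of Lemma 5 in $O(pn)$ time, and we pad them to a set of size $p$.

**Theorem 4.** *Given a circular-arc model with sorted endpoints, a $p$-center can be found in $O(pn)$ time.*
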